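# Well-conditioned subframes by iterating Lipschitzian-type mappings

Claude

*Autonomous unpublished manuscript*

**Abstract.** The LiMapS algorithm decomposes a signal over $m$ atoms of $\mathbb R^n$ by alternating a shrinkage with a projection. We ask which sets of atoms it can return when the signal is not assumed to be sparse. Let its parameter grow geometrically with ratio $\gamma$, and put $\varepsilon=1-1/\gamma$. For almost every starting point, the selected atoms of the whitened dictionary have all their non-zero squared singular values at least $\varepsilon$. Conversely, every support of a solution that satisfies this bound strictly is reached from an open set of starting points. For a generic signal the output is therefore a well-conditioned subframe, but it may contain all the atoms. We show that a randomized variant, suitably initialized, retains on average at most $bn+C_b\varepsilon m$ atoms for every $b>1$, which is the optimal order. The proof rests on an inequality for arbitrary adaptive sampling by squared entries. A linearized variant finds, with probability at least $0.9$, a subframe of at most $bn$ atoms with relative lower bound $c_bn/m$, using polylogarithmically many products with the row-space projector.

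*Keywords:* Underdetermined linear systems; Shrinkage mappings; Frame subsampling; Restricted invertibility; Adaptive sampling

## 1. Introduction

Let $\Phi=[\phi_1,\dots,\phi_m]$ be a real $n\times m$ dictionary of rank $n<m$. A decomposition of a signal $s\in\mathbb R^n$ is a solution of

$$\Phi\alpha=s. \tag{1}$$

To find solutions with few non-zero entries, Adamo, Grossi, Lanzarotti and Lin [1] study the iteration LiMapS,

$$\alpha_{t+1}=\alpha_t-P\big(\alpha_t\odot e^{-\lambda_t|\alpha_t|}\big), \tag{2}$$

where $P$ projects orthogonally onto $\ker\Phi$ and $\odot$ is the entrywise product. They prove convergence when $\sum_t1/\lambda_t<\infty$, and they recommend a geometric schedule whose ratio $\gamma$ is a little above one. The closely related SL0 method [2] has a recovery guarantee for sufficiently sparse signals [3].

Such guarantees say nothing about a signal without a sparse decomposition, although (2) still converges and selects some atoms. *Which sets of atoms can be selected?* We show that the answer is a spectral condition fixed by the number

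$$\varepsilon=1-1/\gamma .$$

Call $T\subseteq[m]$ an **$\varepsilon$-subframe** if

$$\sum_{i\in T}\langle\phi_i,y\rangle^2\ \ge\ \varepsilon\sum_{i=1}^m\langle\phi_i,y\rangle^2\qquad\text{for all }y\in\mathbb R^n. \tag{3}$$

For a generic signal and almost every starting point, LiMapS returns an $\varepsilon$-subframe. Thus a run on one signal produces atoms over which every signal has a stable decomposition.

Finding small subframes is a well-studied problem, closely tied to restricted invertibility [4]. One family of methods uses the barrier potential of Batson, Spielman and Srivastava [5]. With it, Bartel, Schäfer and Ullrich [6] obtain $\lceil bn\rceil$ atoms with $\varepsilon=c_bn/m$, for oversampling factors $b$ close to one, by an algorithm based on an $O(bmn^3)$ routine. Dolbeault and Chkifa [7] improve the constants. These methods add one atom at a time, guided by a resolvent of the current frame operator.

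A second family is designed for speed. Independent sampling by leverage scores [8] uses $O(n\log n)$ atoms. The nearly linear time sparsifiers of Lee and Sun [9] and of Jambulapati, Reis and Tian [10] remove the logarithm by solving semidefinite programs. For general frames their size is $O(n)$ with an unspecified constant.

Our results are the following.

- We determine the supports that (2) reaches from a set of starting points of positive measure, apart from a boundary case that occurs for finitely many $\gamma$ (Theorem 1).
- We prove an inequality for adaptive sampling (Theorem 2). In particular, suppose one repeatedly takes *any* $y$ violating (3) and adds an atom with probability proportional to $\langle\phi_i,y\rangle^2$. Then (3) holds after at most $bn+C_b\varepsilon m$ steps on average (Corollary 1).
- We use the terms of the smooth $\ell_0$-norm of [1] as probabilities of exempting coordinates from shrinkage. With a suitable initialization, this variant of LiMapS obeys the same size bound for every dictionary and every non-zero signal (Theorem 3).
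- For every $b>1$, a linearized variant finds with probability at least $0.9$ a $(c_bn/m)$-subframe of at most $bn$ atoms. It uses $O_b(\log^5m)$ products with $I-P$, and $O_b(\log^2m)$ when $m/n$ is bounded (Theorem 4).

The existence of subframes of this size is known, with a much better dependence on $b$ [6,7]. To our knowledge, it was not known that arbitrary violating vectors suffice to find them, nor that every $b>1$ can be reached with polylogarithmically many products.

Several ingredients have precedents. Principal angles between $\ker\Phi$ and a coordinate subspace govern the local rate of Douglas–Rachford splitting [11], and our instability argument follows the pattern of saddle-avoidance proofs [12]. Sampling by squared residuals or projections appears in low-rank approximation [13] and robust estimation [14]. The proof of Theorem 2 combines a Brownian motion with frozen coordinates, reminiscent of [15], with the Gaussian PAC-Bayesian argument used for smallest eigenvalues in [16].

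Section 2 describes the selected supports and Section 3 bounds their size. Section 4 treats complexity and Gaussian dictionaries, and Section 5 concludes.

### 1.1. Notations and preliminary notions

Write $Q=\Phi^\dagger\Phi=I-P$ and $\nu=\Phi^\dagger s$. The solutions of (1) form the affine space $\mathcal A=\nu+\ker\Phi$, and "almost every" refers to its Lebesgue measure. A signal is *generic* if it lies in no proper subspace spanned by atoms. The coordinate projector onto $T\subseteq[m]$ is $I_T$. Constants $C_b,c_b>0$ depend only on $b$ and may change between statements.

The whitened dictionary $U=(\Phi\Phi^\top)^{-1/2}\Phi$ satisfies $UU^\top=I$ and $U^\top U=Q$. Let $U_T$ consist of its columns in $T$, and define

$$\mu(T)=\text{the smallest non-zero eigenvalue of }U_TU_T^\top,$$

with $\mu(T)=1$ if there is none. Then $T$ is an $\varepsilon$-subframe if and only if its atoms span $\mathbb R^n$ and $\mu(T)\ge\varepsilon$. Another equivalent condition is $\|I_{T^c}QI_{T^c}\|\le1-\varepsilon$.

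We use two scalar functions from [1], applied entrywise to vectors:

$$\psi(x)=xe^{-|x|},\qquad g(x)=1-(1+|x|)e^{-|x|}.$$

They satisfy $g'=\psi$, $|\psi|\le1/e$ and $|\psi'|\le1$, with $\psi'(x)=1$ only at $x=0$. Moreover, for $\gamma\ge1$ and an absolute constant $c_0$,

$$0\le g(x)\le\min\{1,x^2/2\},\qquad g(\gamma x)\le\gamma^2g(x),\qquad \big|\operatorname{sgn}(x)\sqrt{2g(x)}-\psi(x)\big|\le c_0\,g(x). \tag{4}$$

The second bound follows by integrating $\psi(\gamma x)\le\gamma\psi(x)$ over $x\ge0$. For the third, the left side divided by $g(x)$ is continuous on $(0,\infty)$, with limits $4/3$ at zero and $\sqrt2$ at infinity.

We recall three known facts.

**(F1)** Let $f$ be a $C^1$ function definable in the real exponential field. Suppose a bounded sequence satisfies, for some $c,C>0$ and all $t$,
$$f(p_t)-f(p_{t+1})\ge c\|p_{t+1}-p_t\|^2,\qquad\|\nabla f(p_{t+1})\|\le C\|p_{t+1}-p_t\|.$$
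Then it converges. This is [17, Theorem 2.9], since $f$ has the Kurdyka–Łojasiewicz property [18,19].

**(F2)** The occupation measure of a standard Brownian motion on $[0,H]$ has a density whose supremum has mean $c_*\sqrt H$, where $c_*<\infty$ is absolute [20].

**(F3)** For probability measures $\pi,\pi'$ and a bounded function $f$, the Donsker–Varadhan inequality states that $\int f\,d\pi'\le\mathrm{KL}(\pi'\|\pi)+\log\int e^f\,d\pi$.

## 2. Supports selected by the iterative system

Fix $\lambda_0>0$ and $\gamma>1$, and let $\lambda_t=\lambda_0\gamma^t$. To cover the randomized variant as well, we allow coordinates to be *released* from shrinkage. A *mask sequence* is a chain $[m]=Z_0\supseteq Z_1\supseteq\cdots$, with released set $R=[m]\setminus\bigcap_tZ_t$. It defines the iteration

$$\alpha_{t+1}=\alpha_t-\lambda_t^{-1}PI_{Z_{t+1}}\psi(\lambda_t\alpha_t),\qquad\alpha_0\in\mathcal A. \tag{5}$$

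LiMapS is the case $R=\emptyset$. Summing the step lengths, as in [1, Proposition 1], gives a limit $\alpha_\infty\in\mathcal A$ with

$$\|\alpha_t-\alpha_\infty\|\le\frac{\sqrt m}{e\,\varepsilon\lambda_t}. \tag{6}$$

We call $R\cup\operatorname{supp}\alpha_\infty$ the *retained set*.

### 2.1. A rescaled system

For $T\subseteq[m]$, let $W_0$ be the space of vectors of $\ker\Phi$ supported on $T$. Let $W$ be its orthogonal complement in $\ker\Phi$, and put $B_T=PI_{T^c}P$.

**Lemma 1.** *The range of $PI_{T^c}$ is $W$. If $W=\{0\}$, then $\mu(T)=1$. Otherwise $\mu(T)$ is the smallest eigenvalue of $B_T$ on $W$.*

**Proof.** A vector $z\in\ker\Phi$ is orthogonal to $Pe_i$ exactly when $z_i=0$. This gives the first claim, and shows that the spectrum of $B_T$ on $W$ lies in $(0,1]$. The matrices $XX^\top$ and $X^\top X$ always have the same non-zero eigenvalues. Hence
$$B_T,\qquad P_{T^cT^c}=I-U_{T^c}^\top U_{T^c},\qquad I-U_{T^c}U_{T^c}^\top=U_TU_T^\top$$
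have the same eigenvalues in $(0,1)$. The other claims follow. □

Fix a mask sequence, a set $T\supseteq R$ and a point $x\in\mathcal A$ supported on $T$. Introduce coordinates
$$\alpha_t=x+a_t+\lambda_t^{-1}h_t,\qquad a_t\in W_0,\quad h_t\in W.$$
For large $t$ we have $Z_{t+1}=T^c\cup(T\setminus R)$. Then (5) reads $(a_{t+1},h_{t+1})=\Theta_t(a_t,h_t)$, where

$$\Theta_t=\Theta-\big(\lambda_t^{-1}\mathrm{Proj}_{W_0}\zeta_t,\ \gamma\,\mathrm{Proj}_W\zeta_t\big),$$
$$\Theta(a,h)=\big(a,\ \gamma(h-PI_{T^c}\psi(h))\big),\qquad \zeta_t(a,h)=I_{T\setminus R}\,\psi\big(\lambda_t(x+a)+h\big).$$

Let $\Omega$ be the open set of pairs $(a,h)$ with $(x+a)_i\ne0$ for all $i\in T\setminus R$. On a compact subset of $\Omega$, both $\zeta_t$ and its derivative are $O(\lambda_t^2e^{-c\lambda_t})$ for some $c>0$. In particular,

$$\Theta_t-\Theta=O(2^{-t})\quad\text{in }C^1\text{ on compact subsets of }\Omega. \tag{7}$$

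**Lemma 2.** *If an orbit has retained set $T$, then $(a_t,h_t)$ converges to a point of $\Omega$.*

**Proof.** We have $\alpha_\infty-x\in W_0$. By (6), $a_t\to\alpha_\infty-x$ and $h_t$ is bounded. Thus the orbit eventually lies in a compact subset of $\Omega$.

On $W$ consider
$$V(h)=\sum_{i\notin T}g(h_i)-\frac\varepsilon2\|h\|^2.$$
Its gradient is Lipschitz and its Hessian is at most $(1-\varepsilon)I=\gamma^{-1}I$. Since $1+\gamma\varepsilon=\gamma$, (7) gives, for large $t$,
$$d_t:=h_{t+1}-h_t=-\gamma\nabla V(h_t)+e_t,\qquad\|e_t\|\le r_{t+1},$$
where $r_t=c2^{-t}$ for some $c>0$. Taylor's inequality yields
$$V(h_{t+1})-V(h_t)\le\frac{\langle e_t,d_t\rangle}\gamma-\frac{\|d_t\|^2}{2\gamma}\le r_{t+1}^2-\frac{\|d_t\|^2}{4\gamma}.$$

Put $f(h,r)=V(h)+r^2$, and note that $r_t-r_{t+1}=r_{t+1}$. Along $(h_t,r_t)$, each step decreases $f$ by at least $\|d_t\|^2/(4\gamma)+2r_{t+1}^2$. Also $\|\nabla f(h_{t+1},r_{t+1})\|=O(\|d_t\|+r_{t+1})$. Fact (F1) applies. □

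### 2.2. Stability of supports

**Lemma 3.** *Each step of (5) maps $\mathcal A$ onto itself, and preimages of null sets are null.*

**Proof.** The step is the identity plus a bounded continuous map, so Brouwer's theorem shows that it is onto. Its derivative on $\ker\Phi$ has the quadratic form
$$z\mapsto\|z\|^2-\sum_{i\in Z_{t+1}}\psi'(\lambda_t\alpha_i)z_i^2.$$
This is positive unless $z$ is supported on the zero coordinates of $\alpha$. For almost every $\alpha$, those coordinates vanish on all of $\mathcal A$, and hence on $\ker\Phi$. The step is therefore a local diffeomorphism almost everywhere, which gives the second claim. □

**Theorem 1.** *Let $\Phi$, $s$, $\lambda_0>0$ and $\gamma>1$ be given, and let $\varepsilon=1-1/\gamma$.*

1. *For almost every $\alpha_0\in\mathcal A$ and every mask sequence, the retained set $T$ satisfies $\mu(T)\ge\varepsilon$. If $s$ is generic, $T$ is an $\varepsilon$-subframe.*
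2. *If $T$ is the support of a solution of (1) and $\mu(T)>\varepsilon$, then the limit of LiMapS has support $T$ for all $\alpha_0$ in a non-empty open subset of $\mathcal A$.*

**Proof.** *Part 1.* There are countably many mask sequences. Fix one, together with a possible retained set $T$ such that $\mu(T)<\varepsilon$.

At any $p\in\Omega$, the derivative $M=\mathbf D\Theta(p)$ is symmetric. It is the identity on $W_0$, and on $W$ it dominates $\gamma(I-B_T)\succeq0$, because $\psi'\le1$. By Lemma 1 it has an eigenvalue at least $\gamma(1-\mu(T))>1$.

Split vectors orthogonally as $d=d^++d^-$, according to the eigenvalues of $M$ above $1$ and those in $[0,1]$. Choose $\kappa>0$ so that the former are at least $1+4\kappa$. By (7), there are a closed ball $\mathcal B\subset\Omega$ centred at $p$ and a time $t_0$ such that $\|\mathbf D\Theta_t-M\|\le\kappa$ on $\mathcal B$ for $t\ge t_0$.

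Take two orbits that stay in $\mathcal B$ from a time $t_1\ge t_0$ on, and let $d_t$ be their difference. If $\|d_t^+\|>\|d_t^-\|$, then $\|d_t\|<2\|d_t^+\|$, and so
$$\|d_{t+1}^+\|>(1+2\kappa)\|d_t^+\|>\|d_{t+1}^-\|.$$
By induction the difference would be unbounded, which is impossible. Hence $\|d_{t_1}^+\|\le\|d_{t_1}^-\|$.

The positions at time $t_1$ of all such orbits therefore lie on a Lipschitz graph of positive codimension. By Lemma 3, their starting points form a null set. The interiors of countably many of these balls cover $\Omega$, and by Lemma 2 every orbit with retained set $T$ eventually stays in one of them. This proves the first claim. If $s$ is generic, the atoms in $\operatorname{supp}\alpha_\infty$ span $\mathbb R^n$, which gives the second.

*Part 2.* Take $R=\emptyset$ and let $x$ have support exactly $T$. The second component of $\Theta$ vanishes at $h=0$, where its derivative $\gamma(I-B_T)|_W$ has norm less than one. Choose $r>0$ so that this component does not increase norms on $\|h\|\le r$, and so that
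$$\mathcal C=\{\|a\|\le r,\ \|h\|\le r\}\subset\Omega.$$
By (7), choose $t_1$ with $\sum_{t\ge t_1}\sup_{\mathcal C}\|\Theta_t-\Theta\|<r/2$. An orbit with $\|a_{t_1}\|,\|h_{t_1}\|<r/2$ stays in $\mathcal C$, so its limit has support $T$. The corresponding set of starting points is open, and it is non-empty by Lemma 3. □

**Remark 1.** The support need not be small. If $\Phi=(1,\dots,1)$ and $s\ne0$, then $\nu$ is fixed by every step of (2). By (6), $\alpha_\infty$ depends continuously on $\alpha_0$, so all starting points near $\nu$ retain all $m$ atoms. Yet any $\lceil\varepsilon m\rceil$ atoms form an $\varepsilon$-subframe.

## 3. Size of the retained set

We now show that random releases remove the obstruction in Remark 1. The estimate behind this does not depend on the iteration, so we treat it first.

### 3.1. Release processes

A *release process* starts from $Z_0=[m]$. At step $t$, a vector $v_t\in[-1,1]^m$ supported on $Z_t$ is chosen by any rule depending on the past and on fresh randomness. Given the past and $v_t$, each $i$ is then released independently with probability $v_{t,i}^2$. The remaining coordinates form $Z_{t+1}$. Put

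$$K=\mathbb E|R|=\mathbb E\sum_t\|v_t\|^2,\qquad D=\mathbb E\sum_t\big(\|Pv_t\|^2+\|v_t\|_4^4\big).$$

**Theorem 2.** *For every $b>1$, every dictionary and every release process,*
$$K^2\le bnK+C_b\,mD. \tag{8}$$

The idea is to sum the $v_t$ with Brownian coefficients. Each coordinate of the sum stops at a random position when it is released. If $D$ is small, most of these positions are predicted by a single vector in the $n$-dimensional range of $Q$. This cannot happen when there are many more than $n$ of them.

**Proof.** By monotone convergence, assume that the process stops after $N$ steps and that $K>0$. Let $\beta_{t,i}$ indicate that $i$ is released at step $t$. Take a scalar Brownian motion $\omega$, independent of the process, and set
$$w(r)=\int_0^rv_{\lfloor u\rfloor}\,d\omega_u,\qquad w=w(N).$$
Then $\mathbb E\|w\|^2=K$ and $\mathbb E\|Pw\|^2=\mathbb E\sum_t\|Pv_t\|^2$.

For parameters $A,\theta>1$, define
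$$\sigma=e^{-\theta}\sqrt{K/n},\qquad\rho_i=e^{-\theta}\sqrt{K/m}+A\sigma\sqrt{Q_{ii}}.$$
Since $\operatorname{tr}Q=n$, we have $\|\rho\|\le(1+A)e^{-\theta}\sqrt K$. For $z\in\mathbb R^m$ let
$$a_{t,i}(z)=\int_t^{t+1}\mathbf 1\{|w_i(r)-z_i|\le\rho_i\}\,dr,$$
$$S(z)=\sum_{t,i}\beta_{t,i}\,a_{t,i}(z),\qquad\Lambda(z)=\sum_{t,i}v_{t,i}^2\,a_{t,i}(z).$$

*An upper bound for $\Lambda$.* Given the release process, $w_i(\cdot)$ is a Brownian motion run with a deterministic clock of total length $H_i=\sum_tv_{t,i}^2$. The sum $\sum_tv_{t,i}^2a_{t,i}(z)$ is its occupation time of an interval of length $2\rho_i$. By (F2) and the Cauchy–Schwarz inequality,

$$\mathbb E\sup_z\Lambda(z)\le2c_*\sum_i\rho_i\,\mathbb E\sqrt{H_i}\le2c_*(1+A)e^{-\theta}K. \tag{9}$$

*Comparison of $S$ with $\Lambda$.* Fix $z$ and condition on $\omega$. The numbers $a_{t,i}(z)\in[0,1]$ are determined by $v_0,\dots,v_t$. A Bernoulli variable $\beta$ of mean $p$ satisfies $\mathbb Ee^{\theta a\beta}\le\exp(e^\theta pa)$ for $a\in[0,1]$. Applying this step by step gives

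$$\mathbb E\exp\big(\theta S(z)-e^\theta\Lambda(z)\big)\le1. \tag{10}$$

On the range of $Q$ take the Gaussian measures
$$\pi=\mathcal N\big(0,(\sigma^2+K/n)Q\big),\qquad\pi'=\mathcal N(Qw,\sigma^2Q).$$
The first is deterministic. Their relative entropy is
$$\mathrm{KL}(\pi'\|\pi)=\frac n2\log(1+e^{2\theta})-\frac n2+\frac{n\sigma^2+\|Qw\|^2}{2(\sigma^2+K/n)}.$$
Since $\mathbb E\|Qw\|^2\le K$, its mean is at most $n(\theta+1)$. Apply (F3) to $\theta S-e^\theta\Lambda$ and take expectations. Jensen's inequality, (10) and (9) yield

$$\theta\,\mathbb E\int S\,d\pi'\le n(\theta+1)+2c_*(1+A)K. \tag{11}$$

*A lower bound for $S$.* Under $\pi'$, the event $|z_i-(Qw)_i|\le A\sigma\sqrt{Q_{ii}}$ has probability at least $1-A^{-2}$. Consequently,
$$\pi'\{|w_i(r)-z_i|\le\rho_i\}\ \ge\ 1-A^{-2}-\frac{e^{2\theta}m}K\big(w_i(r)-(Qw)_i\big)^2.$$
Indeed, the triangle inequality gives this when $|w_i(r)-(Qw)_i|\le e^{-\theta}\sqrt{K/m}$, and otherwise the right side is negative.

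If $i$ is released at step $t$, then $w_i(\cdot)$ is constant after time $t+1$. So, for $r\in[t,t+1]$,
$$w_i(r)-(Qw)_i=(Pw)_i-v_{t,i}(\omega_{t+1}-\omega_r).$$
Each coordinate is released at most once, and $\mathbb E\beta_{t,i}v_{t,i}^2=\mathbb Ev_{t,i}^4$. After integration in $r$ and summation over the releases, these squared differences therefore have mean at most $2D$. Hence

$$\mathbb E\int S\,d\pi'\ge(1-A^{-2})K-\frac{2e^{2\theta}mD}K. \tag{12}$$

Combining (11) and (12), we obtain
$$\Big(1-A^{-2}-\frac{2c_*(1+A)}\theta\Big)K\le\Big(1+\frac1\theta\Big)n+\frac{2e^{2\theta}mD}K.$$
Choosing first $A$ and then $\theta$ large enough in terms of $b$ proves (8). □

We shall use the following consequence. For an absolute constant $C$,

$$D\le C(2\varepsilon K+\varepsilon^2m)\quad\Longrightarrow\quad K\le bn+C_b\,\varepsilon m. \tag{13}$$

This is clear if $K\le\varepsilon m$. Otherwise $D\le3C\varepsilon K$, and we divide (8) by $K$.

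**Corollary 1.** *Let $0<\varepsilon<1$ and start from $R=\emptyset$. While $R$ is not an $\varepsilon$-subframe, choose any $y$ violating (3) for $R$, and add one index $i\notin R$ with probability proportional to $\langle\phi_i,y\rangle^2$. For every adaptive choice of the vectors $y$ and every $b>1$, the expected number of steps is at most $bn+C_b\varepsilon m$.*

**Proof.** Put $x=\Phi^\top y/\|\Phi^\top y\|$ and $x'=I_{R^c}x$. Since $x$ is a unit vector in the range of $Q$,
$$\|Px'\|^2\le\|x'\|^2-\langle x,x'\rangle^2=\|x'\|^2\|I_Rx\|^2\le\varepsilon\|x'\|^2.$$
For small $\eta>0$, use $v_t=\eta x'$ until a release occurs. Then pass to the next violating vector, or stop if several indices were released at once. This process has $D\le(\varepsilon+\eta^2)K$.

There are at most $m$ stages, and each differs from the stated rule by $O(\eta^2)$ in total variation. Apply (8) and let $\eta\to0$. □

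### 3.2. LiMapS with release

The smooth $\ell_0$-norm of [1] is $\sum_ig(\lambda\alpha_i)$. Its terms lie in $[0,1)$, and Algorithm 1 uses them as release probabilities.

> **Algorithm 1** (LiMapS with release).
>
> **Input:** $P$, $\alpha_0\in\mathcal A$, $\lambda_0>0$, $\gamma>1$.
>
> Set $Z_0=[m]$. For $t=0,1,\dots$:
> 1. Form $Z_{t+1}$ by removing each $i\in Z_t$ independently with probability $g(\lambda_t\alpha_{t,i})$.
> 2. Compute $\alpha_{t+1}$ by (5), and set $\lambda_{t+1}=\gamma\lambda_t$.
>
> **Output (in the limit):** $\alpha_\infty$ and $R$.

Write $u_t=\lambda_t\alpha_t$ and $\psi_t=I_{Z_{t+1}}\psi(u_t)$, so that $u_{t+1}=\gamma(u_t-P\psi_t)$. The algorithm is a release process with
$$v_{t,i}=\operatorname{sgn}(u_{t,i})\sqrt{g(u_{t,i})}\qquad(i\in Z_t).$$

**Lemma 4.** *Algorithm 1 satisfies*
$$\mathbb E\sum_t\Big(\|v_t\|_4^4+\frac12\|P\psi_t\|^2\Big)\le\Delta:=2\varepsilon K+\frac12\|u_0\|^2,\qquad D\le(3+c_0^2)\Delta.$$

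**Proof.** Let $J_t=\sum_{i\in Z_t}g(u_{t,i})=\|v_t\|^2$, so that $\sum_t\mathbb EJ_t=K\le m$. By (4) and $g''\le1$,
$$\gamma^{-2}J_{t+1}\le\sum_{i\in Z_{t+1}}g\big(u_{t,i}-(P\psi_t)_i\big)\le J_t-\sum_i\beta_{t,i}v_{t,i}^2-\frac12\|P\psi_t\|^2.$$
Take expectations and sum over $t$. The first claim follows from $1-\gamma^{-2}\le2\varepsilon$ and $J_0\le\|u_0\|^2/2$.

Next let $e_t=\sqrt2\,v_t-\psi_t$. On a coordinate released at step $t$ it equals $\sqrt2\,v_{t,i}$. On $Z_{t+1}$, (4) gives $|e_{t,i}|\le c_0v_{t,i}^2$, and it vanishes outside $Z_t$. Thus $\mathbb E\|e_t\|^2\le(2+c_0^2)\,\mathbb E\|v_t\|_4^4$. The second claim now follows from $\|Pv_t\|^2\le\|P\psi_t\|^2+\|e_t\|^2$. □

**Theorem 3.** *Let $s\ne0$, $\gamma>1$ and $\lambda_0=\varepsilon\sqrt m/\|\nu\|$. Run Algorithm 1 from $\alpha_0\in\mathcal A$ with $\|\alpha_0-\nu\|\le\|\nu\|$.*

1. *For every such $\alpha_0$, we have $\operatorname{supp}\alpha_\infty\subseteq R$ almost surely, and for every $b>1$,*
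$$K=\mathbb E|R|\le bn+C_b\,\varepsilon m.$$
2. *For every such $\alpha_0$ and every $t\ge0$,*
$$\mathbb E\|\alpha_\infty-\alpha_t\|^2\le\gamma^{-2t}\Big(2+\frac{4K}{\varepsilon m}\Big)\frac{\|\nu\|^2}\varepsilon.$$
3. *If $s$ is generic, then for almost every such $\alpha_0$ the set $R$ is almost surely an $\varepsilon$-subframe.*

**Proof.** Since $\nu\perp\ker\Phi$, we have $\|\alpha_0\|^2\le2\|\nu\|^2$, and so $\Delta\le2\varepsilon K+\varepsilon^2m$. Lemma 4 and (13) give the bound on $K$.

Almost surely $\sum_tJ_t<\infty$. For $i\notin R$ this forces $u_{t,i}\to0$, and hence $\alpha_{\infty,i}=0$. This completes part 1. The retained set is thus $R$, so part 3 follows from Theorem 1.

Finally, $\alpha_\infty-\alpha_t=-\sum_{k\ge t}\lambda_k^{-1}P\psi_k$ and $\sum_{k\ge t}\lambda_k^{-2}\le1/(\varepsilon\lambda_t^2)$. The Cauchy–Schwarz inequality and Lemma 4 bound the mean in part 2 by $2\Delta/(\varepsilon\lambda_t^2)$, as required. □

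**Remark 2.** The size bound has the optimal order. An $\varepsilon$-subframe has at least $n$ atoms. If $\Phi$ is a tight frame of equal-norm atoms, taking traces in (3) shows that it also has at least $\varepsilon m$.

For $\varepsilon=n/m$, the theorem gives a decomposition with $O(n)$ atoms and squared norm $O(m/n)\|\nu\|^2$, both in expectation. This norm is also of optimal order in general. If $\Phi$ consists of $m/n$ copies of the identity and $s=(1,\dots,1)^\top$, every $k$-sparse solution has squared norm at least $n^2/k=(m/k)\|\nu\|^2$.

## 4. Performances

### 4.1. Computational complexity

Theorem 3 gives a rate for the decomposition, but it guarantees the subframe property only in the limit. To obtain that property in finite time, we replace $\psi$ by its linear part at zero and apply the past steps to a fresh random vector in each round. Put $Q_t=I_{Z_t}QI_{Z_t}$.

> **Algorithm 2** (linearized variant).
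>
> **Input:** $Q$, $\varepsilon=1-1/\gamma$, $N$.
>
> Set $Z_0=[m]$. For $t=0,\dots,N-1$:
> 1. Draw $\xi_t\sim\mathcal N(0,I)$ and compute $x_t=\varepsilon\gamma^tQ_t\cdots Q_1\xi_t$.
> 2. Form $Z_{t+1}$ by removing each $i\in Z_t$ independently with probability $\min\{1,x_{t,i}^2\}$.
>
> **Output:** $R=[m]\setminus Z_N$.

The algorithm uses fewer than $N^2$ products with $Q$.

**Proposition 1.** *Let $0<\varepsilon\le1/8$, $0<\eta<1$ and $N=\lceil\varepsilon^{-1}\log(3m/(\varepsilon\eta))\rceil$. Then $\mathbb E|R|\le bn+C_b\varepsilon m$ for every $b>1$, and $R$ is an $(\varepsilon/2)$-subframe with probability at least $1-\eta$.*

**Proof.** This is a release process in which $v_t$ is $x_t$ clipped to $[-1,1]^m$.

Let $x\sim\mathcal N(0,y)$ be a scalar, let $v$ be its clipped value, and put $p=\mathbb Ev^2$. A standard Gaussian $\xi$ has $\mathbb E\min\{1,\xi^2\}=1-\sqrt{2/(\pi e)}>1/2$, so $p\ge\frac12\min\{1,y\}$. Using $(x^2-1)_+\le x^4/4$, we get

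$$\mathbb E(x-v)^2\le y-p\le\min\{y,y^2\}\le2yp,\qquad\mathbb Ev^4\le\min\{y,3y^2\}\le6yp. \tag{14}$$

Let $Y_t=\varepsilon\gamma^tQ_t\cdots Q_1$, with $Y_0=\varepsilon I$. The squared norm $y_{t,i}$ of its $i$-th row is the conditional variance of $x_{t,i}$. Put
$$F=\mathbb E\sum_{t<N}\sum_i\beta_{t,i}y_{t,i},\qquad G=\mathbb E\sum_{t<N}\|PI_{Z_{t+1}}Y_t\|_{\mathrm F}^2.$$
By (14), $\mathbb E\sum_{t<N}\|Y_t\|_{\mathrm F}^2\le K+2F$. By orthogonality,
$$\gamma^{-2}\|Y_{t+1}\|_{\mathrm F}^2\le\|Y_t\|_{\mathrm F}^2-\sum_i\beta_{t,i}y_{t,i}-\|PI_{Z_{t+1}}Y_t\|_{\mathrm F}^2.$$
Sum over $t$, take expectations, and use $1-\gamma^{-2}\le2\varepsilon$ and $4\varepsilon\le1/2$. This gives

$$\tfrac12F+G+\gamma^{-2}\,\mathbb E\|Y_N\|_{\mathrm F}^2\le2\varepsilon K+\varepsilon^2m. \tag{15}$$

Splitting off the rows released at step $t$ shows that $\mathbb E\sum_{t<N}\|PY_t\|_{\mathrm F}^2\le2F+2G$. We also have $\|Pv_t\|^2\le2\|Px_t\|^2+2\|x_t-v_t\|^2$. Together with (14), these give $D\le14F+4G$. The size bound follows from (15) and (13).

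Next let $q=\|Q_N\|$. We claim that $\|Y_N\|\ge\varepsilon(\gamma q)^N$, and we may assume $q>0$. Suppose $z\ne0$ is supported on $Z_t$ and $\langle z,Qz\rangle\ge q\|z\|^2$. The moments $\langle z,Q_t^jz\rangle$ are log-convex in $j$, so $z'=Q_tz$ satisfies
$$\|z'\|\ge q\|z\|,\qquad\langle z',Qz'\rangle\ge q\|z'\|^2.$$
Moreover, $z'$ is supported on $Z_t\subseteq Z_{t-1}$. Start from a top eigenvector of $Q_N$ and apply $Q_N,\dots,Q_1$ in turn. This proves the claim for $Y_N^\top$, and hence for $Y_N$.

By (15) and $K\le m$, we have $\mathbb E\|Y_N\|_{\mathrm F}^2\le3\varepsilon m$. Since $\gamma(1-\varepsilon/2)\ge e^{\varepsilon/2}$, Markov's inequality gives
$$\mathbb P(q>1-\varepsilon/2)\le3m\varepsilon^{-1}e^{-\varepsilon N}\le\eta.\qquad\square$$

**Theorem 4.** *For every $b>1$ there is a randomized algorithm, working in exact arithmetic and accessing the dictionary only through products with $Q$, that returns with probability at least $0.9$ a set $R$ such that*
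$$|R|\le bn,\qquad\Phi_R\Phi_R^\top\succeq c_b\frac nm\,\Phi\Phi^\top.$$
*It uses $O_b\big(\min\{(m/n)^2\log^2m,\ \log^5m\}\big)$ products, and $O(m)$ further operations per product.*

**Proof.** Let $\eta=\min\{1,b-1\}/100$. Apply Proposition 1 with $1+\eta$ in place of $b$, and with $\varepsilon=c_bn/m$ so small that $\mathbb E|R|\le(1+2\eta)n$. A subframe has at least $n$ atoms, so $\mathbb P(|R|<n)\le\eta$ and $\mathbb E(|R|-n)_+\le3\eta n$. By Markov's inequality, both conclusions hold with probability at least $0.96$. This proves the first complexity bound.

For the second, we begin with leverage-score sampling as in [8]. Average $(Q\xi)_i^2$ over $O(\log m)$ standard Gaussian vectors. With probability at least $0.99$, this gives numbers $\ell_i\in[Q_{ii}/2,2Q_{ii}]$ for all $i$. Keep atom $i$ independently with probability
$$p_i=\min\{1,\ C(\ell_i+n/m)\log m\}\ \ge\ p_*:=\min\{1,\ C(n/m)\log m\}.$$
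Let $\Phi'$ consist of the $m'$ kept atoms, each divided by $\sqrt{p_i}$.

After whitening, the centred summands of $\Phi'\Phi'^\top$ have norms and total variance $O(1/(C\log m))$. For a large absolute constant $C$, the matrix Bernstein inequality [21] and Markov's inequality give, with probability at least $0.98$,
$$\tfrac12\Phi\Phi^\top\preceq\Phi'\Phi'^\top\preceq\tfrac32\Phi\Phi^\top,\qquad m'\le300\,mp_*.$$
Apply the first algorithm to $\Phi'$, or keep all its atoms if $m'=n$. On success,
$$\Phi_R\Phi_R^\top\succeq p_*\,\Phi'_R\Phi_R'^\top\succeq\frac{c_b}{600}\frac nm\,\Phi\Phi^\top.$$
Since $m'/n=O(\log m)$, this takes $O_b(\log^4m)$ products with the row-space projector $Q'$ of $\Phi'$.

It remains to simulate those products. The matrix $M=(Q_{ij}/\sqrt{p_ip_j})$, indexed by the kept atoms, has the same range as $Q'$. Its non-zero eigenvalues lie in $[1/2,3/2]$. For even $k$, the matrix $I-(I-M)^k$ therefore has norm at most one and is within $2^{-k}$ of $Q'$.

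Using it in place of $Q'$ changes $x_t$ by at most $N\gamma^N2^{-k}\|\xi_t\|$, as long as the masks agree. Here $N\gamma^N$ is polynomial in $m$, and the release probabilities are $2$-Lipschitz in the entries of $x_t$. With $k=O_b(\log m)$, the two runs can thus be coupled to agree with probability at least $0.99$. The total failure probability is at most $0.08$. □

For example, let $\Phi$ consist of any fixed proportion of the rows of an orthogonal cosine or Walsh–Hadamard matrix. A product with $Q$ then costs $O(m\log m)$, so the subframe is found in $O_b(m\log^3m)$ operations.

### 4.2. A forbidden band in the phase diagram

The experiments in [1] use Gaussian dictionaries. For these, Theorem 1 implies that the unmodified iteration avoids a whole range of sparsity levels around $n$.

**Corollary 2.** *Fix $\gamma>1$. Let $\Phi$ have independent standard Gaussian entries, with $n/m\to\delta\in(0,1)$. Let $\mathcal I\subset(0,1)$ be a compact interval on which*
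$$e_\delta(\tau):=\Big(\sqrt{\tau(1-\delta)}-\sqrt{\delta(1-\tau)}\Big)^2<\varepsilon.$$
*With probability tending to one, for every $s$, every $\lambda_0>0$ and almost every $\alpha_0$, the limit of LiMapS satisfies $\|\alpha_\infty\|_0/m\notin\mathcal I$.*

**Proof.** Fix a Lipschitz function $\chi$ that is positive on $(0,\varepsilon)$ and zero elsewhere. Let $X_T=m^{-1}\operatorname{tr}\chi(Q_{TT})$, so that $X_T>0$ implies $\mu(T)<\varepsilon$.

The projector $Q$ is distributed as a fixed projector conjugated by a Haar matrix in $SO(m)$. When $|T|/m\to\tau\in(0,1)$, Wachter's theorem [22] gives a limiting spectral law for $Q_{TT}$ with positive density immediately to the right of $e_\delta(\tau)$. By compactness, $\mathbb EX_T\ge c>0$ for all large $m$ and all $T$ with $|T|/m\in\mathcal I$.

By the Hoffman–Wielandt inequality, $X_T$ is an $O(m^{-1/2})$-Lipschitz function of the Haar matrix in Frobenius norm. An $L$-Lipschitz function on $SO(m)$ deviates from its mean by $r$ with probability at most $2e^{-c'mr^2/L^2}$ [23, Theorem 4.4.27]. Hence $\mathbb P(X_T=0)\le2e^{-c''m^2}$. A union bound over the $2^m$ sets, followed by Theorem 1, completes the proof. □

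For $m=10n$ and $\gamma=1.01$, the excluded support sizes include the whole interval from $0.49n$ to $1.67n$.

## 5. Conclusions

For almost every starting point, the ratio of the geometric schedule prescribes how well conditioned the atoms selected by LiMapS must be. Random releases, driven by the algorithm's own smooth $\ell_0$-norm, reduce the expected number of these atoms to the optimal order. The underlying inequality holds for any adaptive choice of directions, and it leads to subframe selection with polylogarithmically many projections.

Two questions remain. The conditioning statements exclude a null set of starting points, so they cover an arbitrarily small random perturbation of $\nu$ but not necessarily $\nu$ itself. Also, our proof gives only $\log C_b=O((b-1)^{-3/2})$ as $b\downarrow1$. We do not know whether Algorithms 1 and 2 attain the polynomial dependence of the barrier methods.
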